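# It's a Small World: Near-Quadratic Kernel Ridge Regression Without Spectral Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Full kernel ridge regression (KRR) on $n$ points requires solving a dense $n\times n$ linear system. Modern solvers such as ASkotch do so in near-quadratic time when the spectrum is favorable, for example when the effective dimension is small. On worst-case high-dimensional data, their guarantees are no better than general matrix inversion. We show that the Laplace kernel needs no such assumption. Our solver repeatedly picks a random point, picks its $r$-th nearest neighbor with probability proportional to $1/r$, and updates these two coefficients. It reaches accuracy $\epsilon$ in $O(n^2\log^3 n\,\log(1/\epsilon))$ kernel evaluations and arithmetic operations, with $O(n)$ memory. The bound holds for every dataset, dimension, bandwidth and ridge parameter, including zero, and it is optimal up to logarithmic factors. It extends to deep ReLU neural tangent kernels and, up to logarithms, to Matérn kernels of smoothness $\nu\le1$. For any fixed $\nu$ in dimension $p$, a two-level variant uses $\tilde O(n^2)$ kernel evaluations and $\tilde O(np+n^2p^{\lceil\nu\rceil-1})$ operations. The threshold $\nu=1$ is sharp for solvers that see only pairwise distances: above it, KRR in unrestricted dimension is as hard as solving an arbitrary positive definite system.

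## 1 Introduction

Kernel ridge regression is a standard method for nonparametric prediction, and it also gives the posterior mean of a Gaussian process. Given points $x_1,\dots,x_n\in\mathbb R^p$, targets $y\in\mathbb R^n$ and a kernel matrix $K$, *full KRR* solves

$$Aw_\star=y,\qquad A:=K+\lambda I. \tag{1}$$

Cholesky factorization takes $O(n^3)$ time and $O(n^2)$ memory. One product with $A$, in contrast, takes $n^2$ kernel evaluations and $O(n)$ memory. An ideal solver would cost little more than this product.

Rathore, Frangella, Yang, Dereziński and Udell [20] come close with ASkotch, a sketch-and-project (SAP) method. They prove a near-quadratic running time when the effective dimension $d^\lambda=\operatorname{Tr}(KA^{-1})$ is $O(\sqrt n)$. Dereziński and Sidford [8] obtain $\tilde O(n^2+(d^\lambda)^\omega)$, where $\omega$ is the matrix multiplication exponent.

These guarantees leave out an important case. A small effective dimension means that a small Nyström model already approximates the problem well. Full KRR is most useful when $d^\lambda$ is large, as it is for rough kernels, high-dimensional data and weak regularization. For interpolation, $d^\lambda=n$. Can (1) still be solved at about the cost of one product with $A$?

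We show that it can for the Laplace kernel $e^{-\|x-x'\|_2}$, for ReLU neural tangent kernels (NTKs) and for Matérn kernels. Smoother Matérn kernels incur an extra factor polynomial in $p$. The method remains SAP, with blocks chosen from the geometry of the data. Table 1 compares the guarantees.

| Method | Kernels | Time | Memory |
|---|---|---|---|
| Direct | all | $O(n^\omega)$ | $O(n^2)$ |
| ASkotch [20] | all | $\tilde O(n^2+n(d^\lambda)^2)$ | $\tilde O(n+(d^\lambda)^2)$ |
| Recursive preconditioning [8] | all | $\tilde O(n^2+(d^\lambda)^\omega)$ | not optimized |
| **RankPair** | Laplace, ReLU NTK | $O(n^2\log^3n)$ | $O(n)$ |
| **SpillSAP** | Matérn, any fixed $\nu$ | $\tilde O(np+n^2m)$ | $\tilde O(nm)$ |

*Table 1. Costs of full KRR, omitting $\log(1/\epsilon)$ and counting a kernel evaluation as one operation. Here $m=1$ for $\nu\le1$, $m=p+1$ for Matérn-3/2, and $m=\binom{p+2}2$ for Matérn-5/2. The effective dimension can be as large as $n$.*

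### 1.1 Contributions

1. We introduce RankPair, which has no preprocessing, preconditioner or stepsize. For the Laplace kernel, each pair update reduces the expected squared error by a factor $1-c/(n\log^3n)$, where $c$ is an absolute constant (Theorem 10). To our knowledge, no worst-case bound below that of general matrix inversion was known for this kernel in high dimension.
2. We introduce SpillSAP for all Matérn kernels. Its convergence rate is also independent of the dimension and the data. For $p=n^{o(1)}$ and inverse-polynomial $\lambda$ and $\epsilon$, it takes $n^{2+o(1)}$ time and $n^{1+o(1)}$ memory.
3. We establish the limits of these results (Proposition 11). Independent coordinate sampling, including leverage score sampling, cannot attain our rate. A quadratic number of distance queries is necessary. A dimension-free result like the first one for any $\nu>1$, or for the Gaussian kernel, would solve all polynomially conditioned positive definite systems in near-quadratic time.

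### 1.2 Our Techniques

**Technical Contribution 1:** *A dimension-free extension inequality.* For the Laplace kernel and any $f\in\mathbb R^n$, we prove

$$f^TK^{-1}f\le C\log^2n\left(\sum_if_i^2+\sum_{i\ne j}\frac{(f_i-f_j)^2}{r_i(j)\,\|x_i-x_j\|}\right),$$

where $r_i(j)$ is the rank of $x_j$ among the neighbors of $x_i$. If $f$ is the residual, the left side is the squared error, and each term on the right reflects the progress of one pair update. The proof expands $f$ in random smooth partitions of unity. Their expected Gram matrices are mixtures of Gaussian kernels, and so is $K$. Comparing them therefore reduces to comparing two measures on the half-line, where the dimension plays no role.

**Technical Contribution 2:** *A dimension-free stable splitting for smoother kernels.* The same partitions split any coefficient vector into local pieces with small total short-range energy. We show that the long-range energy of a piece is also small once its low-order moments vanish. A coarse space absorbs those moments.

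### 1.3 Roadmap

Section 2 presents the algorithms, and Section 3 discusses earlier work. Section 4 introduces the quantities that govern convergence, and Section 5 bounds them. Section 6 derives the running times and their limits. Supporting proofs are in Appendix A.

### 1.4 Notation

We assume $n\ge2$ and $\lambda\ge0$, with distinct points if $\lambda=0$. The bandwidth is absorbed by rescaling the data. Write $d_{ij}=\|x_i-x_j\|$ for the Euclidean distance. The *rank* $r_i(j)\in[n-1]$ is the position of $j$ when the indices other than $i$ are sorted by distance from $x_i$, with ties broken by index.

The symbol $\circ$ is the entrywise product, and $\preceq$ is the Loewner order. By the Schur product theorem, entrywise multiplication by a positive semidefinite (psd) matrix preserves $\preceq$. Vectors indexed by a subset of $[n]$ are extended by zero. For $\epsilon\le1/2$, a vector $w$ is an *$\epsilon$-approximate solution* if $\|w-w_\star\|_A\le\epsilon\|w_\star\|_A$.

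Constants $C,c>0$ depend only on $\nu$ unless stated otherwise, and $\tilde O$ hides powers of $\log(n/\lambda)$. We use exact arithmetic. A distance or kernel evaluation counts as one operation, and memory excludes the read-only data.

## 2 Algorithms

Both algorithms use the SAP step [13] on a block $\mathcal B\subseteq[n]$:

$$w_{\mathcal B}\leftarrow w_{\mathcal B}+A_{\mathcal{BB}}^{-1}(y_{\mathcal B}-A_{\mathcal B:}w). \tag{2}$$

### 2.1 RankPair

> **Algorithm 1: RankPair.** Input: the number $b$ of pairs per block (default $b=1$).
>
> Set $w=0$ and repeat:
> 1. Draw $b$ independent pairs $(i,j)$. For each, choose $i\in[n]$ uniformly, choose $r\in[n-1]$ with probability proportional to $1/r$, and take the $j$ with $r_i(j)=r$.
> 2. Apply (2) to the union $\mathcal B$ of these pairs.

Linear-time selection finds $j$ from the distances to $x_i$. For a decreasing radial kernel, row $i$ of $K$ suffices. An iteration takes $O(nb+b^3)$ operations and $O(n+b^2)$ memory.

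### 2.2 Random Cuts

A *cut* with scale $\sigma$ and overlap $\delta\le1/80$ draws $g\sim N(0,I_p)$ and a uniform $\theta\in[0,2\pi)$. It assigns point $i$ the phase $\langle g,x_i\rangle/\sigma+\theta$ modulo $2\pi$. Side 0 contains the points whose phase is at distance less than $\delta$ from $[0,\pi]$. Side 1 is defined in the same way from $[\pi,2\pi]$. A point may lie on both sides.

A sequence of $j$ cuts defines $2^j$ *cells*, obtained by intersecting one side of each cut. Cells are counted with multiplicity, and empty cells are ignored.

### 2.3 SpillSAP

Let $k_\nu$ be the Matérn kernel of smoothness $\nu$, defined in (5), and let $0<\lambda\le1$. For a sufficiently large constant $C_0$, set

$$q=\lceil\nu\rceil-1,\quad m=\tbinom{p+q}{q},\quad L=\lceil C_0\log(n/\lambda)\rceil,\quad D=L^2,\quad \tau_j=\min\{1,e^{1-j/L}\}.$$

Let $K^{(\tau)}$ have entries $k_\nu(d_{il}/\tau)$. Define the *short-range matrices*

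$$H_j=\lambda I+\tau_j^{2\nu}K^{(\tau_j)},\qquad 0\le j\le D.$$

A *tree* with blocksize $b\le n$ uses $D$ independent cuts, with overlap $1/D$ and scales $\sigma_t=e^{-t/L}/L$ for $t=1,\dots,D$. Its root is $[n]$. A node at depth $j<D$ with more than $b$ points is split by cut $j+1$. A node $B$ at depth $D$ is divided arbitrarily into $\lceil|B|/b\rceil$ parts of size at most $b$, which count as leaves of depth $D$.

For a leaf $S$ of depth $j$, put $H_S=(H_j)_{SS}$. Let $P_S\in\mathbb R^{|S|\times m}$ contain the values on $S$ of all monomials of degree at most $q$.

> **Algorithm 2: SpillSAP.** Input: the blocksize $b$ (default $b=\lceil\sqrt{nm}\rceil$).
>
> 1. Draw $T=\lceil150\log n\rceil$ independent trees. Discard a tree if the cells of its $D$ cuts have total size above $12n$. Let $\mathcal S$ list the leaves of the remaining trees.
> 2. Let $Z$ consist of the columns of $H_S^{-1}P_S$ for all $S\in\mathcal S$. Form $E=Z^TAZ$ and set $w=ZE^+Z^Ty$.
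> 3. Repeat: draw $S\in\mathcal S$ uniformly, compute $\Delta=A_{SS}^{-1}(y_S-A_{S:}w)$, and set $w\leftarrow w+\Delta-ZE^+Z^TA\Delta$.

Step 3 performs (2) and then minimizes the error exactly over $\operatorname{range}(Z)$. In particular, every iterate satisfies $Z^T(y-Aw)=0$.

## 3 Related Work

### 3.1 Solvers Based on the Spectrum

Nyström preconditioning [12], ASkotch [20], and the solvers of [7, 8, 9] are fast when the spectrum is well conditioned, possibly on average, after removing a limited number of eigenvalues. They apply to any psd matrix, and the averaged bounds of [8] cover many decaying spectra. Clustered data, however, can put a constant fraction of the eigenvalues at each of several widely separated scales. These bounds then give no improvement over direct methods. Inducing point solvers such as BLOKS [27] address a smaller, approximate problem.

### 3.2 Solvers Based on Geometry

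Sparse Cholesky factorization [21] and hierarchical inverses [2] have rigorous guarantees for certain kernels in fixed dimension. Their costs or ranks grow exponentially with the dimension. Hierarchical solvers for high-dimensional data [28] rely on low off-diagonal ranks.

The closest algorithmic precedents are nearest-neighbor cardinal functions [10], two-level domain decomposition for radial basis functions [4], and difference preconditioners for covariance matrices [23]. We know of no convergence rate for these methods that holds for arbitrary points in arbitrary dimension.

### 3.3 Sources of the Tools

Pair updates are familiar from sequential minimal optimization [18]. The $1/r$ distribution comes from small-world networks [15, 16], and Lemma 5 uses classical ball growing [3]. Random partitions have been used to represent kernels [19] and to extend Lipschitz functions [14]. Our trees are a variant of spill trees [17]. Stable splittings and coarse spaces are the standard framework for Schwarz methods [25]. The power series comparison between NTKs and the Laplace kernel follows [5, 6], and Proposition 11(c) uses the well-known flat limit of smooth kernels.

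## 4 Key Quantities in the Analysis

### 4.1 One-Step Analysis of SAP

Let $f=y-Aw$ be the residual, so that $\|w-w_\star\|_A^2=f^TA^{-1}f$. Step (2) decreases this error by exactly

$$\operatorname{gain}_{\mathcal B}(f):=f_{\mathcal B}^TA_{\mathcal{BB}}^{-1}f_{\mathcal B}=\max_{0\ne u\in\mathbb R^{\mathcal B}}\frac{(u^Tf)^2}{u^TAu}. \tag{3}$$

The expected error therefore contracts by $1-\mu$, where

$$\mu:=\min_{f\ne0}\frac{\mathbb E\operatorname{gain}_{\mathcal B}(f)}{f^TA^{-1}f}. \tag{4}$$

This is the smallest eigenvalue of the expected SAP projector studied in [20].

If $K_{ii}\le1\le\lambda$ and $\mathcal B$ contains a uniformly random index, then $\mathbb E\operatorname{gain}_{\mathcal B}(f)\ge\|f\|^2/(2\lambda n)$, so $\mu\ge1/(2n)$. Only $\lambda\le1$ requires further analysis.

### 4.2 Gaussian Mixtures and Rough Kernels

For $s\ge0$, let $G_s$ be the psd matrix with entries $e^{-sd_{ij}^2/2}$. Then $G_s\circ G_t=G_{s+t}$ and $G_0=\mathbf 1\mathbf 1^T$. The Matérn kernel has the standard representation

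$$k_\nu(d)=\int_0^\infty e^{-sd^2/2}\rho(s)\,ds,\qquad \rho(s)=c_\nu s^{-\nu-1}e^{-\nu/s},\qquad c_\nu=\frac{\nu^\nu}{\Gamma(\nu)}. \tag{5}$$

It satisfies $k_\nu(0)=1$, and $k_{1/2}(d)=e^{-d}$. RankPair depends only on the tail of this mixture, so we define

$$M:=\int_1^\infty G_s\,s^{-\nu-1}\,ds.$$

**Definition 1 (Rough kernel matrix).** Let $0<\nu\le1$ and $0<a\le1\le\beta$. The matrix $K$ is *$(\nu,a,\beta)$-rough* if $K\succeq aM$ and, for all $i,j$,

$$K_{ii}\le1,\qquad K_{ii}+K_{jj}-2K_{ij}\le\beta(d_{ij}^{2\nu}+\lambda).$$

**Lemma 2 (Examples).** *The following kernels give rough matrices, with $a$ and $\beta$ independent of the points, $n$ and $p$.*

1. *The kernels $k_\nu(d)$ and $\exp(-d^{2\nu})$ for $0<\nu<1$, with $a,\beta$ depending only on $\nu$.*
2. *The kernel $k_1$ for $\lambda>0$, with $a=c$ and $\beta=C\log(e+1/\lambda)$.*
3. *The normalized NTK of a fully connected, bias-free ReLU network with $h\ge2$ hidden layers on unit-norm inputs, with $\nu=1/2$ and $a,\beta$ depending only on $h$.*

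The proof is in Appendix A.1.

## 5 First-Moment Analysis

We first relate random cuts to Gaussian mixtures. This yields the extension inequality and a lower bound on $\mu$ for RankPair. We then use the same relation to analyze SpillSAP.

### 5.1 Random Cuts and Gaussian Mixtures

**Lemma 3 (Soft partitions).** *For each $\delta\le1/80$, there is a nonnegative integer random variable $R$ with $\Pr(R=0)=1/2$ and $\mathbb ER^{2k}\le C_k\delta^{1-2k}$ for integers $k\ge1$, such that the following holds. Take $j$ independent cuts with overlap $\delta$ and scales $\sigma_1,\dots,\sigma_j$. Each cell $B$ has a weight vector $\phi_B\in[0,1]^n$ with support $B$, and $\sum_B\phi_B=\mathbf 1$. The weights multiply entrywise when sequences of cuts are concatenated. Moreover:*

*(a) Each point lies in at most $(1+\delta)^j$ cells in expectation.*

*(b) If at least $N$ of the scales are at most $d_{il}$, then $i$ and $l$ share a cell with probability at most $e^{-N/10}$.*

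*(c) For independent copies $R_t$ of $R$,*

$$\mathbb E\sum_B\phi_B\phi_B^T\preceq\mathbb E\,G_Y,\qquad Y=\sum_{t=1}^jR_t^2/\sigma_t^2.$$

*Proof.* Fix a smooth probability density that is positive exactly on $(-1,1)$, and rescale it to $(-\delta,\delta)$. Let $\psi_0$ be its convolution with the indicator of $[0,\pi)+2\pi\mathbb Z$. Put $\psi_1=1-\psi_0=\psi_0(\cdot+\pi)$. The two sides of a cut receive the weights $\psi_0$ and $\psi_1$, evaluated at the phases. A cell receives the product of the weights of its sides.

A point lies on both sides of a cut with probability $2\delta/\pi\le\delta$. Independence gives (a).

For (b), condition on the phase difference $z=\langle g,x_i-x_l\rangle/\sigma$. The two phases lie in different half-circles with probability $\operatorname{dist}(z,2\pi\mathbb Z)/\pi\ge(1-\cos z)/\pi$. If $d_{il}\ge\sigma$, the expectation of this bound is at least $(1-e^{-1/2})/\pi>1/8$. The points thus share no side with probability at least $1/8-2\delta\ge1/10$, which proves (b).

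For (c), let $\gamma_r=2|\hat\psi_0(r)|^2$, where $\hat\psi_0(r)$ is the $r$-th Fourier coefficient. For one cut, averaging over $\theta$ and then $g$ gives

$$\mathbb E\sum_B\phi_B(i)\phi_B(l)=\sum_{r\in\mathbb Z}\gamma_r\,\mathbb E\cos(rz)=\sum_{r\in\mathbb Z}\gamma_r\,(G_{r^2/\sigma^2})_{il}.$$

Here $\gamma_0=1/2$. Parseval's identity gives $\sum_r\gamma_r\le1$ and

$$\sum_r\gamma_rr^{2k}=\frac1\pi\int_0^{2\pi}|\psi_0^{(k)}|^2\le C_k\delta^{1-2k}.$$

Define the law of $R$ by placing mass $\gamma_r$ at $|r|$ and the missing mass at $1$. This proves (c) for one cut. For several cuts, $\sum_B\phi_B\phi_B^T$ is the entrywise product of the independent one-cut matrices. The claim follows from the Schur product theorem and $G_s\circ G_t=G_{s+t}$. ∎

### 5.2 The Extension Inequality

Define the positive definite matrix $W$ by

$$f^TWf=\|f\|^2+\sum_i\sum_{j\ne i}\frac{(f_i-f_j)^2}{r_i(j)\,(d_{ij}^{2\nu}+\lambda)}.$$

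**Theorem 4 (Extension inequality).** *For $0<\nu\le1$, $0\le\lambda\le1$ and any $n$ points in any dimension,*

$$(M+\lambda I)^{-1}\preceq C(\log n)^{4\nu}\,W.$$

Ranks enter through the following lemma. We write $\bar f_B$ for the mean of $f$ on $B$.

**Lemma 5 (Ranks control local variance).** *If $B\subseteq[n]$ has diameter at most $\sigma$, then*

$$\sum_{i\in B}(f_i-\bar f_B)^2\le2\sum_{i\in B}\ \sum_{j\ne i:\ d_{ij}\le(2\log_2n+1)\sigma}\frac{(f_i-f_j)^2}{r_i(j)}.$$

*Proof.* Fix $i_0\in B$ and let $U_t=\{j:d_{i_0j}\le2t\sigma\}$. Since $1\le|U_t|\le n$, some integer $0\le t\le\log_2n$ satisfies $|U_{t+1}|\le2|U_t|$.

Let $i\in B$ and $j\in U_t\setminus\{i\}$. Then $d_{ij}\le(2t+1)\sigma$, so every point at least as close to $x_i$ as $x_j$ lies in $U_{t+1}$. Hence $r_i(j)\le2|U_t|$. The mean minimizes the sum of squared deviations, so

$$\sum_{i\in B}(f_i-\bar f_B)^2\le\frac1{|U_t|}\sum_{j\in U_t}\sum_{i\in B}(f_i-f_j)^2\le2\sum_{i\in B}\sum_{j\in U_t\setminus\{i\}}\frac{(f_i-f_j)^2}{r_i(j)}.\qquad∎$$

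#### 5.2.1 Proof of Theorem 4

We may assume $\lambda>0$, since the case $\lambda=0$ follows by continuity. Let $N=\lceil C_1\log n\rceil$ for a large constant $C_1$. The constants $C$ in Steps 1–3 do not depend on $C_1$.

**Step 1: a random multiscale expansion.** Let $J\ge0$ be the least integer with $2^{-2\nu J}\le\lambda$. Draw $\xi$ uniformly from $[0,1)$, and in this proof put $\sigma_\ell=2^{-\ell-\xi}$ for $0\le\ell\le J$. Then $\lambda/16\le\sigma_J^{2\nu}\le\lambda$.

Given $\xi$, independently for each $\ell$, take $N$ cuts with scale $\sigma_\ell$ and overlap $1/N$. Condition them on all their cells having diameter at most $\sigma_\ell$, and call the resulting family of cells $\mathcal C_\ell$. By Lemma 3(b), the conditioning event has probability at least $1-n^2e^{-N/10}\ge1/2$. Conditioning therefore increases the expectation of a nonnegative quantity by at most a factor of $2$ for each level on which it depends. In particular, the number $n_\ell(i)$ of cells of $\mathcal C_\ell$ containing $i$ satisfies

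$$\mathbb E[n_\ell(i)\mid\xi]\le2e. \tag{6}$$

Put $f^\ell=\sum_{B\in\mathcal C_\ell}\bar f_B\phi_B$. Since the weights at each level sum to $\mathbf 1$, telescoping gives

$$f=\sum_{B\in\mathcal C_0}\bar f_B\phi_B+\sum_{\ell=1}^J\sum_{B,B'}(\bar f_B-\bar f_{B'})\,\phi_B\circ\phi_{B'}+(f-f^J).$$

The inner sum runs over intersecting cells $B\in\mathcal C_\ell$ and $B'\in\mathcal C_{\ell-1}$. For any $w\in\mathbb R^n$, Cauchy–Schwarz gives $|w^Tf|\le\sqrt{\Phi\Psi}$, where

$$\Phi=\sigma_0^{2\nu}\sum_{B\in\mathcal C_0}(w^T\phi_B)^2+\sum_{\ell=1}^J\sigma_\ell^{2\nu}\sum_{B,B'}\big(w^T(\phi_B\circ\phi_{B'})\big)^2+\lambda\|w\|^2,$$

$$\Psi=\sigma_0^{-2\nu}\sum_{B\in\mathcal C_0}\bar f_B^2+\sum_{\ell=1}^J\sigma_\ell^{-2\nu}\sum_{B,B'}(\bar f_B-\bar f_{B'})^2+\lambda^{-1}\|f-f^J\|^2.$$

The quantity $w^Tf$ is deterministic. A second application of Cauchy–Schwarz thus yields

$$(w^Tf)^2\le\mathbb E\Phi\cdot\mathbb E\Psi. \tag{7}$$

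**Step 2: bounding $\mathbb E\Phi$.** Apply Lemma 3(c) to the $2N$ cuts at levels $\ell$ and $\ell-1$. Given $\xi$, the term of $\Phi$ at level $\ell\ge1$ has expectation at most

$$4\sigma_\ell^{2\nu}\,\mathbb E\,w^TG_{X/\sigma_\ell^2}w,\qquad X=\sum_{t=1}^NR_t^2+\frac14\sum_{t=N+1}^{2N}R_t^2.$$

The law of $X$ does not depend on $\ell$ or $\xi$. Averaging over $\xi$ bounds the sum over $\ell\ge1$ by an integral over $\sigma\in(0,1/2]$ against $d\sigma/(\sigma\log2)$.

If $X\ne0$, then $4X\ge1$. Substituting $s=X/\sigma^2$ gives

$$\int_0^{1/2}\sigma^{2\nu}G_{X/\sigma^2}\frac{d\sigma}\sigma=\frac{X^\nu}2\int_{4X}^\infty G_s\,s^{-\nu-1}ds\preceq\frac{X^\nu}2M.$$

If $X=0$, which has probability at most $2^{-N}$, the integral is $\preceq C\mathbf 1\mathbf 1^T$. Level $0$ is treated identically, with $X=\sum_{t\le N}R_t^2$ and $\sigma\in(1/2,1]$. Finally, $\mathbb EX^\nu\le(\mathbb EX)^\nu\le CN^{2\nu}$. Therefore

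$$\mathbb E\Phi\le C\,w^T\big(N^{2\nu}M+\lambda I+2^{-N}\mathbf 1\mathbf 1^T\big)w. \tag{8}$$

**Step 3: bounding $\mathbb E\Psi$.** Let $V_\ell=\sum_{B\in\mathcal C_\ell}\sum_{i\in B}(f_i-\bar f_B)^2$. Comparing both means with the value of $f$ at a point of $B\cap B'$ gives

$$\sum_{B,B'}(\bar f_B-\bar f_{B'})^2\le2\sum_{B\in\mathcal C_\ell}\sum_{i\in B}n_{\ell-1}(i)(f_i-\bar f_B)^2+2\sum_{B'\in\mathcal C_{\ell-1}}\sum_{i\in B'}n_\ell(i)(f_i-\bar f_{B'})^2.$$

Given $\xi$, the two levels are independent. By (6), the conditional expectation of the right side is at most $4e\,\mathbb E[V_\ell+V_{\ell-1}\mid\xi]$. Convexity also gives $\|f-f^J\|^2\le V_J$ and $\sum_{B\in\mathcal C_0}\bar f_B^2\le\sum_in_0(i)f_i^2$. Hence

$$\mathbb E\Psi\le C\|f\|^2+C\,\mathbb E\sum_{\ell=0}^J\sigma_\ell^{-2\nu}V_\ell.$$

Lemma 5, (6) and $N\ge2\log_2n+1$ imply

$$\mathbb E[V_\ell\mid\xi]\le4e\sum_i\ \sum_{j\ne i:\ d_{ij}\le N\sigma_\ell}\frac{(f_i-f_j)^2}{r_i(j)}.$$

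For a fixed pair $(i,j)$, the scales form a geometric series:

$$\sum_{\ell\le J:\ N\sigma_\ell\ge d_{ij}}\sigma_\ell^{-2\nu}\le C\min\Big\{\frac{N^{2\nu}}{d_{ij}^{2\nu}},\frac1\lambda\Big\}\le\frac{CN^{2\nu}}{d_{ij}^{2\nu}+\lambda}.$$

We conclude that

$$\mathbb E\Psi\le CN^{2\nu}f^TWf. \tag{9}$$

Neither (8) nor (9) depends on the number of scales.

**Step 4: conclusion.** Taking $f=W^{-1}w$ in (7)–(9) gives

$$W^{-1}\preceq CN^{4\nu}(M+\lambda I)+CN^{2\nu}2^{-N}\mathbf 1\mathbf 1^T.$$

Since $\mathbf 1^TW\mathbf 1=n$, Cauchy–Schwarz gives $\mathbf 1\mathbf 1^T\preceq nW^{-1}$. For $C_1$ large enough, the last term is therefore $\preceq\frac12W^{-1}$. Moving it to the left and inverting proves the theorem. ∎

### 5.3 Lower Bound on $\mu$ for RankPair

**Corollary 6.** *If $K$ is $(\nu,a,\beta)$-rough, a single pair drawn by RankPair satisfies*

$$\mu\ge\frac{c\,a}{\beta\,n\log^{1+4\nu}n}.$$

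*Proof.* By Section 4.1, we may assume $\lambda\le1$. Average the lower bounds from the test vectors $u=e_i$ and $u=e_i-e_j$ in (3):

$$\operatorname{gain}_{\{i,j\}}(f)\ge\frac1{2(\beta+2)}\left(f_i^2+\frac{(f_i-f_j)^2}{d_{ij}^{2\nu}+\lambda}\right).$$

The index $i$ is uniform, and $(i,j)$ has probability at least $1/(n(1+\log n)r_i(j))$. Thus $\mathbb E\operatorname{gain}(f)\ge c\,f^TWf/(\beta n\log n)$. Since $A\succeq a(M+\lambda I)$, Theorem 4 gives $f^TWf\ge ca(\log n)^{-4\nu}f^TA^{-1}f$. ∎

### 5.4 Lower Bound on the Gain of SpillSAP

Now let $K$ be a Matérn matrix with any $\nu>0$, and use the parameters of Section 2.3.

**Proposition 7.** *With probability at least $1-n^{-2}$ over the trees, every $f$ with $Z^Tf=0$ satisfies*

$$\frac1{|\mathcal S|}\sum_{S\in\mathcal S}\operatorname{gain}_S(f)\ge\frac{c\,b}{nL^{7\nu+14}}\,f^TA^{-1}f.$$

The proof uses two lemmas, established in Appendices A.2 and A.3. Let $\mathcal T_j$ denote all cells of the first $j$ cuts of a tree.

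**Lemma 8 (Localization).** *For $0\le j\le D$ and every $w$,*

$$\mathbb E\sum_{B\in\mathcal T_j}\|\phi_B\circ w\|_{H_j}^2\le CL^{7\nu+7}\|w\|_A^2.$$

**Lemma 9 (Vanishing moments).** *Let $0\le j\le D$, and let $S$ have diameter at most $\tau_j/L$. If $u\in\mathbb R^S$ and $P_S^Tu=0$, then $\|u\|_A^2\le CL^3\|u\|_{H_j}^2$.*

#### 5.4.1 Proof of Proposition 7

Call a tree *good* if it is not discarded and, for $L<j\le D$, every cell of $\mathcal T_j$ has diameter at most $\tau_j/L$. By Lemma 3(a) and Markov's inequality, a tree is discarded with probability at most $e/12<1/4$. Cuts $j-L+1,\dots,j$ have scales at most $\tau_j/L$. By Lemma 3(b), the diameter condition fails with probability at most $Dn^2e^{-L/10}\le1/4$. A tree is thus good with probability at least $1/2$.

In a retained tree, the nodes at each depth have total size at most $12n$, and so do the leaves. At most $12n/b$ nodes per depth have more than $b$ points. Consequently,

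$$|\mathcal S|\le48TnD/b. \tag{10}$$

Fix a good tree. A leaf that is a cell keeps the weight of that cell. A part $S$ of a depth-$D$ cell $B$ receives the restriction of $\phi_B$ to $S$. Then $\sum_S\phi_S=\mathbf 1$. Since $n\tau_D^{2\nu}\le\lambda$, we have $\lambda I\preceq H_D\preceq2\lambda I$. Dividing a depth-$D$ cell into parts therefore at most doubles its $H_D$-energy.

Given $w$, let $u_S$ be the $H_S$-orthogonal projection of $\phi_S\circ w$ onto $\ker P_S^T$. The orthogonal complement of this subspace is $\operatorname{range}(H_S^{-1}P_S)$, so

$$w-\sum_Su_S\in\operatorname{range}(Z).$$

Apply Lemma 9 to leaves of depth $j>L$, and use $H_j=A$ for the others. Projections do not increase norms, so

$$\sum_S\|u_S\|_A^2\le w^TQw:=CL^3\sum_{j=0}^D\sum_{B\in\mathcal T_j}\|\phi_B\circ w\|_{H_j}^2.$$

The psd matrix $Q$ is defined for every tree. Lemma 8 gives $\mathbb EQ\preceq\Lambda A$ with $\Lambda=CL^{7\nu+12}$.

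If $Z^Tf=0$, then $w^Tf=\sum_Su_S^Tf$. By (3) and Cauchy–Schwarz, $(w^Tf)^2\le(w^TQw)\sum_S\operatorname{gain}_S(f)$. Choosing $w=(Q+\Lambda A)^{-1}f$ shows that the leaves of a good tree satisfy

$$\sum_S\operatorname{gain}_S(f)\ge f^T(Q+\Lambda A)^{-1}f. \tag{11}$$

Set $X=\Lambda A^{1/2}(Q+\Lambda A)^{-1}A^{1/2}$ for a good tree, and $X=0$ otherwise. Then $0\preceq X\preceq I$. Since $\mathbb E[Q\mid\text{good}]\preceq2\Lambda A$ and inversion is operator convex, $\mathbb EX\succeq I/6$.

The matrix Chernoff bound [26] states that independent matrices $0\preceq X_t\preceq I$ with $\sum_t\mathbb EX_t\succeq zI$ satisfy $\sum_tX_t\succeq(z/2)I$ with probability at least $1-ne^{-z/8}$. Apply it to the $T$ trees with $z=T/6$. By (11), with probability at least $1-n^{-2}$,

$$\sum_{S\in\mathcal S}\operatorname{gain}_S(f)\ge\frac T{12\Lambda}f^TA^{-1}f\qquad\text{whenever }Z^Tf=0.$$

Dividing by the bound in (10) completes the proof. ∎

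## 6 Convergence of RankPair and SpillSAP

**Theorem 10 (Main theorem).** *Consider any $n$ points in any dimension $p$.*

1. *Let $\lambda\ge0$ and let $K$ be $(\nu,a,\beta)$-rough. After $t$ iterations, RankPair satisfies*
$$\mathbb E\|w_t-w_\star\|_A^2\le\left(1-\frac{c\,a}{\beta\,n\log^{1+4\nu}n}\right)^{bt}\|w_\star\|_A^2.$$
*For $b\le\sqrt n$, it finds an $\epsilon$-approximate solution with probability at least $0.99$ using $O(n)$ memory and $O\big((\beta/a)\,n^2\log^{1+4\nu}n\,\log(1/\epsilon)\big)$ operations.*

2. *Let $K$ be a Matérn matrix with any $\nu>0$, and suppose $0<\lambda\le1$ and $m\le n$. With probability at least $1-n^{-2}$ over the trees, SpillSAP satisfies*
$$\mathbb E\|w_t-w_\star\|_A^2\le\left(1-\frac{c\,b}{nL^{7\nu+14}}\right)^t\|w_\star\|_A^2.$$
*On this event, with the default blocksize, it finds an $\epsilon$-approximate solution with probability at least $0.99$. It uses $\tilde O(n^2\log(1/\epsilon))$ kernel evaluations, $\tilde O(np+n^2m\log(1/\epsilon))$ operations and $\tilde O(nm)$ memory.*

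The cases excluded from part 2 obey the same cost bounds. For $\lambda>1$, use uniform coordinate updates. For $m>n$, use Cholesky factorization.

By Lemma 2, part 1 gives $O(n^2\log^3n\log(1/\epsilon))$ operations for the Laplace kernel and for NTKs of fixed depth. No condition number appears, even inside a logarithm.

Part 1 also covers the kernels $\exp(-\|x-x'\|_r)$ for $1<r\le2$, with $\nu=1/r$. Indeed, the metric $\|x-x'\|_r^{r/2}$ embeds isometrically in Hilbert space [22], and RankPair never needs to compute the embedding.

### 6.1 Can These Guarantees Be Improved?

**Proposition 11 (Limits).**

*(a) For even $n$, there is a Laplace kernel instance with $\lambda=n^{-2}$ on which blocks of $b$ independent draws from any distribution on $[n]$ have $\mu\le2b^2/n^2$.*

*(b) For the Laplace kernel and $\epsilon=c/\sqrt n$, any solver that accesses the points through their distances and succeeds with probability $2/3$ must query $\Omega(n^2)$ distances in the worst case.*

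*(c) Let the kernel be Gaussian, or Matérn with $\nu>1$. Any $n\times n$ system $\Gamma z=y$ with $\kappa^{-1}I\preceq\Gamma\preceq I$ reduces to KRR on $2n$ points with $\log(1/\lambda)=O(\log(n\kappa/\epsilon))$. Each distance is computed from at most three entries of $\Gamma$. An $\epsilon$-approximate KRR solution gives an $O(\epsilon)$-approximate $z$ in $O(n)$ operations.*

The proof is in Appendix A.4. Part (a) applies to both sampling schemes of [20], and shows why the coordinates of a block must be correlated. Parts (b) and (c), together with Theorem 10, give a dichotomy under distance access in unrestricted dimension. Matérn KRR has complexity $\tilde\Theta(n^2)$ at high accuracy for $\nu\le1$. For $\nu>1$, it is as hard as solving general positive definite systems, for which no near-quadratic algorithm is known [1].

### 6.2 Proof of Theorem 10

For part 1, step (2) minimizes the error over all changes supported on $\mathcal B$. It therefore does at least as well as updating the $b$ independent pairs one after another. Corollary 6 and (4) give the contraction. Markov's inequality and the iteration cost in Section 2.1 give the running time.

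For part 2, every residual satisfies $Z^Tf=0$, and the minimizations over $\operatorname{range}(Z)$ never increase the error. Proposition 7 gives the contraction, so $\tilde O((n/b)\log(1/\epsilon))$ iterations suffice.

It remains to count operations for $b=\lceil\sqrt{nm}\rceil$. Drawing the cuts takes $\tilde O(np)$ time. A point on both sides of exactly $k$ cuts lies in $2^k$ cells, so the size test needs no enumeration. The retained leaves have total size $\tilde O(n)$. By (10), $Z$ has $\tilde O(b)$ columns and $\tilde O(nm)$ nonzeros. Computing it takes $\tilde O(nb^2+nbm)=\tilde O(n^2m)$ operations.

We accumulate $E=\sum_iZ_{i:}^T(A_{i:}Z)$ one row of $A$ at a time, using $n^2$ kernel evaluations and $\tilde O(n^2m)$ operations. Factoring $E$ takes $\tilde O(b^3)\le\tilde O(n^2m)$ operations and $\tilde O(nm)$ memory.

An iteration generates the rows $A_{S:}$ twice, once for $\Delta$ and once for $A\Delta$, without storing them. It factors $A_{SS}$ afresh. This takes $O(nb)$ kernel evaluations and $\tilde O(nb+b^3+nm)$ operations. Multiplying by the iteration count gives the stated bounds. ∎

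## 7 Conclusion

Near-quadratic full KRR does not require a small effective dimension. For the Laplace kernel and ReLU NTKs, sampling pairs by neighbor rank achieves it on every dataset with linear memory. For smoother Matérn kernels, a coarse space gives the same number of kernel evaluations up to logarithms.

Our results are theoretical and assume exact arithmetic. We report no experiments, and the logarithmic exponent for SpillSAP is large. The upper bounds do not cover the Gaussian kernel or the $\ell_1$ Laplacian kernel used in [20]. Two natural questions remain: whether the Gaussian kernel admits a near-quadratic solver in polylogarithmic dimension, and whether the cost of SpillSAP can be reduced to $\tilde O(np+n^2+nm^{\omega-1})$.

## Appendix A. Deferred Proofs

### A.1 Proof of Lemma 2

For $s\ge1$, the Matérn density satisfies $\rho(s)\ge c_\nu e^{-\nu}s^{-\nu-1}$. Hence $K\succeq cM$. Also,

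$$1-k_\nu(d)\le\int_0^\infty\min\{1,sd^2/2\}\rho(s)\,ds.$$

This is at most $Cd^{2\nu}$ for $\nu<1$, and at most $Cd^2\log(e+d^{-2})$ for $\nu=1$. Since $t\log(e+1/t)$ is increasing, the latter is at most $C(d^2+\lambda)\log(e+1/\lambda)$.

The kernel $\exp(-d^{2\nu})$ is a Gaussian mixture with a positive $\nu$-stable mixing density. That density is continuous and positive on $(0,\infty)$, and is asymptotic to a multiple of $s^{-\nu-1}$ [11]. Together with $1-e^{-d^{2\nu}}\le d^{2\nu}$, this completes items 1 and 2.

For item 3, put $u=\langle x,x'\rangle$ and define

$$\kappa_0(u)=\tfrac12+\tfrac1\pi\arcsin u,\qquad\kappa_1(u)=\tfrac1\pi+\int_0^u\kappa_0.$$

The NTK is given by $\Sigma_0=\Theta_0=u$ and the recursion [5]

$$\Sigma_h=\kappa_1(\Sigma_{h-1}),\qquad\Theta_h=\Sigma_h+\Theta_{h-1}\,\kappa_0(\Sigma_{h-1}).$$

We normalize it by $\Theta_h(1)=h+1$. All these functions have nonnegative Taylor coefficients. The odd coefficients of $\arcsin$ have order $j^{-3/2}$, so the even coefficients of $\Theta_1$ are at least $c(j+1)^{-3/2}$. Each $\kappa_0(\Sigma_{h-1})$ has positive constant and linear coefficients. For $h\ge2$, every coefficient of $\Theta_h$ is therefore at least $c_h(j+1)^{-3/2}$.

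On the sphere, $G_s$ has entries $e^{-s}e^{su}$. The $j$-th coefficient of $M$ is thus

$$\frac1{j!}\int_1^\infty e^{-s}s^{j-3/2}\,ds\le C(j+1)^{-3/2}.$$

Entrywise powers of a Gram matrix are psd, so $K\succeq aM$ with $a$ depending only on $h$.

Finally, $\kappa_1(1)=1$ and $0\le\kappa_1'\le1$ imply $u\le\Sigma_h\le1$. With $d=\|x-x'\|\le2$, this gives $1-\Sigma_h\le d$ and $1-\kappa_0(\Sigma_h)\le\arccos(u)/\pi\le d/2$. Induction on $h$ yields $\Theta_h(1)-\Theta_h(u)\le C_hd$. ∎

### A.2 Proof of Lemma 8

Write $\tau=\tau_j\le1$. A change of variables in (5) gives

$$\tau^{2\nu}K^{(\tau)}=c_\nu\int_0^\infty G_s\,s^{-\nu-1}e^{-\nu/(\tau^2s)}\,ds\preceq K. \tag{12}$$

For $s>z\ge0$, put $v=1/(s-z)-1/s\ge0$. Writing $\rho(s)=c_\nu(1+s)^{-\nu-1}(1+1/s)^{\nu+1}e^{-\nu/s}$ shows that

$$\frac{\rho(s-z)}{\rho(s)}\le(1+z)^{\nu+1}(1+v)^{\nu+1}e^{-\nu v}\le C(1+z)^{\nu+1}.$$

Therefore, for any $Y\ge0$ and $z=\tau^2Y$,

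$$K^{(\tau)}\circ G_Y=\int_z^\infty G_{s/\tau^2}\,\rho(s-z)\,ds\preceq C(1+\tau^2Y)^{\nu+1}K^{(\tau)}. \tag{13}$$

Take $Y$ from Lemma 3(c). We have $\tau_j/\sigma_t\le eLe^{-(j-t)/L}$ and $\|R^2\|_{q+2}\le C\delta^{-2}=CL^4$, where $\|\cdot\|_{q+2}$ is the moment norm. Minkowski's inequality gives $\|\tau^2Y\|_{q+2}\le CL^7$. Since $\nu+1\le q+2$, Lemma 3(c) and (13) imply

$$\mathbb E\sum_B\|\phi_B\circ w\|^2_{K^{(\tau)}}=w^T\Big(K^{(\tau)}\circ\mathbb E\sum_B\phi_B\phi_B^T\Big)w\le CL^{7\nu+7}\,w^TK^{(\tau)}w.$$

Multiply by $\tau^{2\nu}$ and apply (12). The ridge term is controlled by $\sum_B\|\phi_B\circ w\|^2\le\|w\|^2$. ∎

### A.3 Proof of Lemma 9

Write $\tau=\tau_j$, so $e^{-L}\le\tau\le1$. Let $z_{il}=d_{il}^2/(2\tau^2)\le1/(2L^2)$ for $i,l\in S$. Define

$$F(s)=u^TG_{s/\tau^2}u=\sum_{i,l}u_iu_le^{-sz_{il}}\ge0,\qquad\mathcal I=\int_1^\infty F(s)s^{-\nu-1}ds.$$

By (5),

$$\|u\|_{H_j}^2\ge\lambda\|u\|^2+c\,\tau^{2\nu}\mathcal I,\qquad u^TKu\le c_\nu\tau^{2\nu}\Big(\mathcal I+\int_0^1F(s)s^{-\nu-1}e^{-\nu\tau^2/s}ds\Big). \tag{14}$$

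For $k\le q$, each monomial of $\|x-x'\|^{2k}$ has degree at most $q$ in $x$ or in $x'$. The condition $P_S^Tu=0$ therefore gives $\sum_{i,l}u_iu_lz_{il}^k=0$. Thus $F(s)=s^{q+1}\tilde F(s)$, where $\tilde F\ge0$ on $[0,\infty)$ and

$$\tilde F(s)=\sum_{k>q}\frac{(-1)^ks^{k-q-1}}{k!}\sum_{i,l}u_iu_lz_{il}^k.$$

Let $\varphi$ be the polynomial formed by the terms with $k\le L/3$. On $[0,L^2]$ we have $s^{k-q-1}z_{il}^k\le2^{-k}$, so

$$|\tilde F-\varphi|\le\eta:=2^{1-L/3}n\|u\|^2.$$

Markov's polynomial inequality states that a polynomial of degree $k$ on an interval of length $\ell$ satisfies $\|\varphi'\|_\infty\le(2k^2/\ell)\|\varphi\|_\infty$. On $[0,L^2]$, it gives $\|\varphi'\|_\infty\le\|\varphi\|_\infty/4$. Hence $|\varphi|\ge\|\varphi\|_\infty/2$ within distance $2$ of a maximizer. That region contains a unit subinterval of $[1,L^2]$, so $\|\varphi\|_\infty\le2\int_1^{L^2}|\varphi|$. It follows that

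$$\sup_{[0,1]}\tilde F\le2\int_1^{L^2}\tilde F+(2L^2+1)\eta\le2L^2\mathcal I+\lambda\|u\|^2.$$

The last step uses $q+1\ge\nu$ and a sufficiently large $C_0$.

Since $q-\nu\ge-1$, the last integral in (14) is at most

$$\sup_{[0,1]}\tilde F\cdot\int_0^1s^{-1}e^{-\nu\tau^2/s}ds\le CL\big(2L^2\mathcal I+\lambda\|u\|^2\big).$$

Substituting this into (14) proves the lemma. ∎

### A.4 Proof of Proposition 11

**(a)** Place two copies of a point at each of $n/2$ sites. As the sites move apart, $A$ tends to a block diagonal matrix with $2\times2$ blocks $\mathbf 1\mathbf 1^T+\lambda I$. For any sampling distribution, some site $\{i,j\}$ has total probability at most $2/n$. Both of its indices enter $\mathcal B$ with probability at most $b^2/n^2$.

In the limit, $f=e_i-e_j$ satisfies $f^TA^{-1}f=2/\lambda$, and its gain is at most $1$ unless both indices are drawn. Thus $\mu\le b^2/n^2+\lambda/2$ in the limit. There are finitely many blocks, so a sufficiently large finite separation gives the claim for all distributions.

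**(b)** Take $n$ even, $\lambda=0$ and $y\in\{\pm1\}^n$ with $\mathbf 1^Ty=0$. Compare points with Gram matrix $I$ to points with Gram matrix $I+\frac12(e_ie_j^T+e_je_i^T)$. All distances equal $\sqrt2$, except that $d_{ij}=1$ in the second instance.

Both kernel matrices $K_0,K_1$ are $\succeq(1-e^{-1})I$. The first solution is $w_0=y/(1-e^{-\sqrt2})$. The two solutions differ by $K_1^{-1}v$, where $v=(K_1-K_0)w_0$ has two nonzero entries and $\|v\|\ge c$. Since $v^TK_1v\le2\|v\|^2$, Cauchy–Schwarz gives $\|K_1^{-1}v\|\ge\|v\|/2$.

An $\epsilon$-approximate solution has Euclidean error at most $C\epsilon\sqrt n$. For $\epsilon=c/\sqrt n$ with $c$ small, the solver must therefore distinguish the instances. Detecting one altered entry among $\binom n2$ takes $\Omega(n^2)$ queries.

**(c)** Let $v_i$ have Gram matrix $\Gamma$. Use the points $\pm\eta v_i$ with targets $\pm y_i$. Their squared distances are $\eta^2(\Gamma_{ii}+\Gamma_{jj}\mp2\Gamma_{ij})$.

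The mixing measure of the kernel $k$ has a finite moment of order $1+\vartheta$ for some $\vartheta\in(0,1]$. Let $\gamma>0$ be its mean. From $0\le e^{-t}-1+t\le t^{1+\vartheta}$, we obtain $k(d)=1-\gamma d^2/2+O(d^{2+2\vartheta})$.

Set $\lambda=\eta^{2+2\vartheta}$. The vectors of the form $(z,z)$ and those of the form $(z,-z)$ make up orthogonal invariant subspaces of $A$. On the second subspace, $A$ acts as the matrix

$$\Gamma'_{ij}=k(\eta\|v_i-v_j\|)-k(\eta\|v_i+v_j\|)+\lambda\mathbb 1_{i=j}=2\gamma\eta^2\Gamma_{ij}+O(\eta^{2+2\vartheta}).$$

Choosing $\eta^{2\vartheta}=c\epsilon/(n\kappa)$ gives $(1-\epsilon)\Gamma\preceq\Gamma'/(2\gamma\eta^2)\preceq(1+\epsilon)\Gamma$. If $(w^+,w^-)$ is an $\epsilon$-approximate KRR solution, then $(w^+-w^-)/2$ is an $\epsilon$-approximate solution of $\Gamma'z=y$. Hence $\gamma\eta^2(w^+-w^-)$ is an $O(\epsilon)$-approximate solution of $\Gamma z=y$. This is the first-order case of the flat limit studied in [24]. ∎
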